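# Finite Two-Agent Games Are Universal for Computational Strategic Ability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dima and Jamroga proposed to grade the abilities of agents by the time needed to compute a winning strategy, with cryptographic security as an intended application. We determine what this notion can express in a single finite game, for a coalition of two agents with imperfect information and perfect recall. First, we construct one finite arena in which LTL objectives define exactly the $\Pi^1_1$ classes of languages, through a linear-time correspondence between languages and strategies. In consequence, the deterministic time hierarchy reappears, unconditionally, in finite safety games. Second, we compile every falsifiable cryptographic assumption about uniform attackers into a finite Büchi game against a uniformly random environment. If the assumption fails, a deterministic polynomial-time strategy wins with probability 1. If it holds, every probabilistic polynomial-time strategy wins with probability 0. Finally, we find the exact degrees of undecidability of model checking polynomial-time ability in finite games.

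## 1 Introduction

Logics for multi-agent systems describe security as the absence of a winning strategy for the attacker. Cryptography asks only for the absence of an *efficient* one. To connect the two views, Dima and Jamroga [3] introduced *computational strategic ability*, where a coalition must enforce its objective by Turing machines from a given complexity class.

How much the notion can express was left open. The separation of polynomial from exponential time in [3] uses an infinite family of models and assumes $\mathbf P\ne\mathbf{NP}$. Probabilistic strategies and the connection to security definitions were deferred to future work. That connection faces two obstacles, both noted in comments in the arXiv source of [3]. A model that lists all keys of length $n$ is so large that exhaustive search takes time polynomial in its size. Moreover, an agent can gain computing time by waiting.

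We show that, for coalitions of two agents, one finite model suffices, with no security parameter in it. There are two main results.

- **Universality (Theorem 3.5).** Take any $\Pi^1_1$ property of languages, for instance any property definable in first-order arithmetic. In one fixed arena, some LTL objective has winning strategies that correspond one-to-one to the languages with that property. The correspondence has linear overhead, and no larger class of properties is possible.
- **A zero–one law for cryptography (Theorem 4.6).** Every falsifiable assumption about uniform attackers can be compiled into a finite Büchi game against a random environment. An attack yields a polynomial-time strategy that wins almost surely. A probabilistic polynomial-time strategy that wins with *any* positive probability yields an attack.

Thus every decidable language is linear-time equivalent to the unique winning strategy of a finite safety game. There is also an explicit finite game that all efficient coalitions lose almost surely if and only if one-way functions exist.

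**Related work.** Undecidability for coalitions goes back to Peterson and Reif [14] and Pnueli and Rosner [15]; see also [4]. Section 3 uses the device of [15], where two agents spell out configurations with an offset unknown to them. We add a mechanism that makes the strategy itself the oracle of the simulated machine. Janin [10] studied degrees of undecidability of distributed synthesis. For tilings, Simpson [17] and Jeandel and Vanier [11] represented $\Pi^0_1$ classes up to computable transformations. Our correspondence also preserves running time.

Section 4 builds on Feige and Shamir [6], whose finite-state verifier stores an authenticated tape with two provers; see also [5, Fact 3]. The chain of signatures that we use is theirs. It leaves a constant probability of successful cheating, which is too much for assumptions about negligible advantage. We hide the tape and show that the simulation can recover from total compromise, which brings the error down to zero. Other links between games and cryptography, such as [2, 9], use sequences of games indexed by a horizon or a security parameter.

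## 2 Preliminaries

**Models.** We use the imperfect information concurrent game structures (iCGS) of [3]. A model has finitely many states, labelled by atomic propositions, and an initial state. In each round all agents choose actions, which together determine the next state. Each state gives each agent an observation, and the observation determines the agent's finite set of available actions. Our constructions have three agents: the coalition $\{1,2\}$ and an *environment* that observes the state.

**Strategies and their complexity.** A *history* of an agent is its sequence of observations along a finite path from the initial state. We omit the initial observation, so the length $n$ of a history is the number of rounds played. A strategy of the coalition assigns an available action to each history of each member. It *enforces* an LTL formula if all paths consistent with it satisfy the formula. We call $\mathrm G\,p$, $\mathrm{GF}\,p$ and $\mathrm{FG}\,p$ *safety*, *Büchi* and *co-Büchi* objectives.

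A strategy runs in time $O(T)$ if multitape Turing machines compute its actions from histories of length $n$ in $O(T(n))$ steps. The binary encoding in [3] changes $n$ by a constant factor, which is immaterial for $O(n^c)$, $\mathbf P$ and $\mathbf{EXPTIME}$. In a single model, the uniform and adaptive abilities of [3] coincide.

**Classes of languages.** A language is a set $L\subseteq\{0,1\}^+$, identified with its characteristic function. A class $\mathcal K$ of languages is $\Pi^0_1$, $\Pi^0_2$ or $\Pi^1_1$ if the condition $L\in\mathcal K$ can be written, respectively, as
$$\forall m\,R^L(m),\qquad \forall m\,\exists n\,R^L(m,n),\qquad \forall g\in\mathbb N^{\mathbb N}\,\exists n\,R^L(g(0),\dots,g(n-1)).$$
Here $R$ is decided by an oracle machine that always halts. Classes given as inputs are given in these forms.

We use the following standard facts [16]. Every arithmetical class is $\Pi^1_1$, and $\Pi^1_1$ is closed under number quantifiers and universal function quantifiers. A set of integers is $\Sigma^1_1$ (resp. $\Sigma^1_2$) iff it has the form $\{e:\exists L\,\psi(e,L)\}$ with $\psi$ in $\Pi^0_2$ (resp. $\Pi^1_1$).

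## 3 A Universal Game

In this section, we build an arena in which the coalition must commit to a language $L$ and then run a universal machine with oracle $L$. The value $L(x)$ is due after only $|x|$ rounds, so waiting does not help.

### 3.1 Testers

**Definition 3.1 (Tester).** A *tester* is a deterministic oracle machine that runs forever. It can request the next letter of an infinite stream over $Y=\{a,b\}$, and it can raise a flag.

**Lemma 3.2.** *Given a $\Pi^0_1$, $\Pi^0_2$ or $\Pi^1_1$ class $\mathcal K$, one can compute a tester with the following property. We have $L\in\mathcal K$ iff, on every stream, the tester with oracle $L$ raises the flag never, infinitely often, or finitely often, respectively.*

*Proof.* In the first case, the tester looks for $m$ with $\neg R^L(m)$ and flags if it finds one. In the second, it looks for a witness $n$ for each of $m=0,1,\dots$ in turn, and flags after each success.

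In the third case, it parses the stream as $a^{g(0)}ba^{g(1)}b\cdots$. After each $b$, it flags if $R^L$ fails on every initial segment of the sequence read so far. It flags infinitely often exactly when the stream encodes a function $g$ that refutes $L\in\mathcal K$. ∎

Fix a universal oracle machine $N$ that receives one letter of $Y$, called a *tick*, at every step. After receiving $a^eb$, it simulates tester number $e$. It passes on the current tick whenever the tester requests a letter, and ignores the other ticks. It enters a special *flag state* once for each flag of the tester, and never otherwise. For a fixed oracle, every run of the tester is simulated on some sequence of ticks.

We give $N$ a work tape and a query tape, both infinite to the right. A step appends at most one bit to the query tape. A *query configuration* has a nonempty query and contains the oracle's answer bit. The next step erases the query. The initial configuration is not a query configuration.

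Configurations are infinite words over a finite alphabet $\Lambda$. The $j$-th letter holds the $j$-th cells of both tapes and a marker for the work head. The first letter also holds the control state and any answer bit. We write $c\vdash_d c'$ if $c'$ follows $c$ on tick $d$, allowing either answer bit when $c'$ is a query configuration. Let $c_L(y)$ be the configuration reached after the ticks $y\in Y^*$ with oracle $L$.

### 3.2 The Arena

Let $H=Y^*\{0,1\}^*\cup Y^*\{\star\}^*$. In each round of the arena $U$, the environment shows one letter to each agent. Its only restriction is that both words must remain in $H$. The agents observe nothing else, so their histories are exactly the words of $H$.

After a word ending in $\star$, an agent plays a letter of $\Lambda$. After any other word, it plays a bit. The agent *spells* $c\in\Lambda^\omega$ if it plays the $j$-th letter of $c$ after its $j$-th $\star$.

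The hidden part of the state runs the following tests, where $y\in Y^*$, $d\in Y$ and $x\in\{0,1\}^+$. The proposition $\mathsf{ok}$ holds until a test fails, and is false from then on.

1. If the agents have seen the same word, they play the same action.
2. If agent 1's word begins with $yx$ and agent 2's with $ydx$, then the action of 1 after $yx$ equals the action of 2 after $ydx$.
3. On $\star^\omega$, agent 1 spells the initial configuration.
4. If agent 1 spells $c$ on $y\star^\omega$ and agent 2 spells $c'$ on $yd\star^\omega$, then $c\vdash_d c'$.
5. If agent 1 spells on $y\star^\omega$ a query configuration with query $x$, and agent 2's word begins with $yx$, then the answer bit equals the action of 2 after $yx$.
6. If agent 1's word begins with $y\star$, then its action after $y$ is 1 iff its action after $y\star$ contains the flag state.

Each test is run by a deterministic finite automaton, which becomes inactive if the words leave the pattern of the test. For tests 1, 2, 3 and 6 this is immediate.

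For test 5, the automaton compares the query track with agent 2's bits as they arrive. It remembers the answer bit and agent 2's preceding action, and decides when the query track first shows a blank.

For test 4, a delay of one round aligns $c$ with $c'$. The transition of $N$ depends only on $d$, the first letter of $c$, and the scanned symbol. For each possible scanned symbol, the automaton compares $c'$ with the corresponding successor of $c$, using a bounded buffer. Once it meets the head in $c$, it keeps only the right comparison, and reports any past or future mismatch in it. Thus, if $c$ is a configuration, the test fails at some finite time iff $c\not\vdash_d c'$.

**Definition 3.3 (Strategy of a language).** In the strategy $\sigma_L$, both agents play as follows:

- after $y$, the bit that tells whether $c_L(y)$ is in the flag state;
- after $yx$, the bit $L(x)$;
- after $y\star^j$ with $j\ge1$, the $j$-th letter of $c_L(y)$.

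**Lemma 3.4.** *A strategy enforces $\mathrm G\,\mathsf{ok}$ in $U$ iff it is $\sigma_L$ for some language $L$.*

*Proof.* Each $\sigma_L$ passes all the tests by definition.

Conversely, take a strategy that passes them on every path. By test 1, both agents use the same function $f$ on $H$. Put $L(x)=f(x)$. By test 2 and induction on $|y|$, we have $f(yx)=L(x)$ for all $y$ and $x$.

Let $c(y)$ be the word that $f$ spells on $y\star^\omega$. By test 3, $c(\varepsilon)=c_L(\varepsilon)$. Suppose that $c(y)=c_L(y)$. By test 4, $c(yd)$ equals $c_L(yd)$, except possibly for the answer to a query $x$. By test 5, that answer is $f(ydx)=L(x)$. Hence $c(y)=c_L(y)$ for all $y$. Finally, test 6 determines $f(y)$. ∎

### 3.3 What Finite Games Can Express

**Theorem 3.5 (Universality).** *The finite iCGS $U$ has the following properties.*

1. *The bit $L(x)$ is the action of $\sigma_L$ after the history $x$. Conversely, one fixed machine with oracle $L$ computes $\sigma_L$ in time $O(n)$, with queries of total length at most $n$.*
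2. *Given a $\Pi^1_1$ class $\mathcal K$, one can compute an LTL formula $\varphi_{\mathcal K}$ that is enforced in $U$ by exactly the strategies $\sigma_L$ with $L\in\mathcal K$.*
3. *One can also compute a finite iCGS $U_{\mathcal K}$, with the same coalition strategies as $U$, in which exactly these strategies enforce $\mathrm{FG}\,p$. For $\Pi^0_2$ classes one can use $\mathrm{GF}\,p$ instead, and for $\Pi^0_1$ classes $\mathrm G\,p$.*

*Proof.* (1) To act after $y$ or $y\star^j$, simulate $|y|$ steps of $N$ and inspect the configuration. At most $|y|$ bits are appended to the query tape, and each belongs to at most one query. To act after $yx$, ask the single query $x$.

(2) Let the propositions $\mathsf a,\mathsf b$ say that agent 1's last letter is $a$, resp. $b$. Let $\mathsf{flag}$ say that agent 1's word lies in $Y^+$ and its latest action was 1. Let $e$ be the number of the tester from Lemma 3.2, and put
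$$\varphi_{\mathcal K}=\mathrm G\,\mathsf{ok}\ \wedge\ \big((\mathrm X\mathsf a\wedge\dots\wedge\mathrm X^{e}\mathsf a\wedge\mathrm X^{e+1}\mathsf b)\to\mathrm{FG}\,\neg\mathsf{flag}\big).$$
By Lemma 3.4, only strategies $\sigma_L$ need to be considered. If agent 1's word leaves $Y^*$, then $\mathsf{flag}$ is eventually always false. Otherwise $\mathsf{flag}$ reproduces the flags of $N$, one round late. So $\sigma_L$ enforces $\varphi_{\mathcal K}$ iff tester $e$ flags finitely often on every stream, that is, iff $L\in\mathcal K$.

(3) Again let $e$ be the number of the appropriate tester. Add a hidden finite automaton that makes $\mathsf{on}$ true when agent 1's word lies in $a^ebY^*$. For safety and co-Büchi objectives, put $p=\mathsf{ok}\wedge(\mathsf{on}\to\neg\mathsf{flag})$. For Büchi objectives, put $p=\mathsf{ok}\wedge(\mathsf{on}\to\mathsf{flag})$.

Failure of a test is permanent, so each objective implies $\mathrm G\,\mathsf{ok}$. On every path, $\mathsf{on}$ is eventually constant, and every history satisfying $\mathsf{on}$ can be continued by ticks forever. Lemmas 3.2 and 3.4 now apply as in (2). ∎

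None of the three classes can be enlarged.

**Proposition 3.6.** *Code strategies as languages. In any finite iCGS, the strategies that enforce a given LTL formula form a $\Pi^1_1$ class. The class is $\Pi^0_2$ for $\mathrm{GF}\,p$ and $\Pi^0_1$ for $\mathrm G\,p$. This holds uniformly in the model and the formula.*

*Proof.* Coding a strategy is a $\Pi^0_1$ condition. Consistency of a path with a strategy, and truth of an LTL formula on a path, are arithmetical. Quantifying over all paths gives $\Pi^1_1$. A violation of $\mathrm G\,p$ has a finite witness. By König's lemma, a strategy enforces $\mathrm{GF}\,p$ iff for every $m$ there is $n$ such that all consistent paths of length $n$ visit $p$ after position $m$. ∎

Thus the classes $\{L:\sigma_L\text{ enforces }\varphi\text{ in }U\}$, for $\varphi$ in LTL, are exactly the $\Pi^1_1$ classes.

### 3.4 Hierarchy of Abilities in a Single Game

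Call $T$ a *time bound* if $T(n)\ge n$ and $T(n)/n$ is nondecreasing.

**Corollary 3.7.** *For every time bound $T$, the games for $\mathcal K$ in Theorem 3.5 can be won in time $O(T)$ iff some $L\in\mathcal K$ is decidable in time $O(T)$. The same holds for $\mathbf P$ and $\mathbf{EXPTIME}$.*

*Proof.* Use Theorem 3.5(1). If the query lengths $n_i$ sum to at most $n$, then $\sum_iT(n_i)\le\sum_i n_iT(n)/n\le T(n)$. ∎

**Corollary 3.8.** *For every decidable $L$, there is a finite safety game whose only winning strategy is $\sigma_L$. If $T_1,T_2$ are time bounds, $T_2$ is time-constructible and $T_1\log T_1=o(T_2)$, then some finite safety game can be won in time $O(T_2)$ but not $O(T_1)$. In particular, polynomial-time ability is strictly weaker than exponential-time ability, for both uniform and adaptive strategies.*

*Proof.* The class $\{L\}$ is $\Pi^0_1$. By the deterministic time hierarchy theorem, some $L$ is decidable in time $O(T_2)$ but not $O(T_1)$. Apply Corollary 3.7. For the last claim, take $T_1=2^n$ and $T_2=4^n$. ∎

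Two agents are necessary here. A single agent that can enforce an LTL objective in a finite model can do so in linear time [3, Section 5.4]. More generally, coalitions with hierarchical information have finite-state winning strategies whenever they can win [1].

**Example 3.9 (Security definitions).** Represent an attacker by the language $L$ of triples $(1^n,\text{coins},\text{transcript})$ after which it sends the bit 1. Consider any terminating security experiment with polynomially bounded communication, however slow its challenger. The following property of $L$ is arithmetical: for some $k$, the attacker with $n^k$ coins has advantage at least $n^{-k}$ for infinitely many $n$. The polynomial-time strategies that enforce the corresponding formula in $U$ therefore represent precisely the efficient attacks.

## 4 Probabilistic Strategies and Cryptography

In $U$, a strategy may fail on very few paths, so an efficient coalition might still win most plays. We now construct games in which its failure is almost sure.

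### 4.1 Referees

Throughout this section, the environment chooses its actions independently and uniformly at random.

**Definition 4.1 (Probabilistic strategy).** In a *probabilistic strategy*, actions may also depend on an infinite random string $\rho$, drawn once and shared by both agents. The strategy is *PPT* if its actions are computed in time polynomial in the length of the history, with sequential access to $\rho$.

**Definition 4.2 (Referee).** A *referee* is a Turing machine with one two-way infinite tape that runs forever. In each step it receives a bit from a player, tosses a private coin, makes a transition that moves its head, and shows a bit to the player. Its configurations are finite words over an alphabet $\Delta$, taken up to padding with blanks, in which exactly one *head letter* carries the control state. The referee comes with a regular set of configurations, called *checkpoints*.

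A *policy* chooses the player's next bit from the bits shown so far and, possibly, a random string. Its time is measured against the number of steps played. It *succeeds from* $c$ if the run started in $c$ visits checkpoints infinitely often.

**Theorem 4.3.** *Given a referee $R$, one can compute a finite iCGS $M_R$ with the following properties.*

1. *Every deterministic policy $\pi$ yields a deterministic strategy under which $\mathrm{GF}\,p$ has the same probability as the success of $\pi$ from the initial configuration. The strategy is computable, or polynomial-time, if $\pi$ is.*
2. *If a PPT strategy achieves $\mathrm{GF}\,p$ with positive probability, then some PPT policy succeeds with positive probability from some checkpoint.*

The proof occupies the next two subsections. It uses Lévy's zero–one law: for an event $Z$ determined by a random sequence, the conditional probability of $Z$ given the first $t$ terms converges almost surely to the indicator of $Z$.

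### 4.2 Storing the Tape with the Agents

Each transition of $R$ can be applied by a letter-to-letter finite transducer, which reads a configuration followed by one blank and writes its successor. For a right move, it carries the control state to the next letter. For a left move, it keeps the head in place and shifts the tape contents to the right. We extend these transducers arbitrarily to other inputs.

Fix a finite field $\mathbb F$ of characteristic 2 with $|\mathbb F|\ge8$, and an embedding of $\Delta\times\{0,1\}$ into $\mathbb F$. The second component, the *mark*, identifies the last letter of a word. All random values below are uniform and supplied by the environment.

**Tokens.** A play is divided into *passes*, each of which stores a word. Pass $j$ draws a fresh *key* $(\alpha_j,\beta_j)\in\mathbb F^2$ and a *seed* $r'_0\in\mathbb F$. To store its $i$-th letter and mark, encoded as $s\in\mathbb F$, it draws fresh $u_i,r_i,r'_i$ and puts $u'_i=s-u_i$. It then issues the *tokens*
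$$(u_i,\ r_i,\ \alpha_ju_i+\beta_jr_i+r'_{i-1})\ \text{ to agent 1},\qquad (u'_i,\ r'_i,\ \alpha_ju'_i+\beta_jr'_i+r_i)\ \text{ to agent 2}.\tag{1}$$

**Passes.** Pass 0 stores the one-letter initial configuration, marked as last. Each pass $j\ge1$ has three kinds of rounds.

- *Opening.* Agent 1 plays a bit. This bit, a fresh coin, and the head letter of the previously stored word select a transition of $R$.
- *Copying,* for $i=1,2,\dots$. Each agent returns a token and an *end bit*. The model checks the third components of both tokens against (1). It uses the key and seed of pass $j-1$, and the returned values for everything else. It also checks that the sum of the first components encodes a letter and a mark, and that both end bits equal the mark. It feeds the letter to the transducer and stores the output, unmarked. Copying ends when the mark that was read is 1.
- *Closing.* The model feeds a blank to the transducer and stores the output, marked as last. It checks that the newly stored word has exactly one head letter. Agent 1 is shown the bit that the selected transition shows.

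A failed check leads to an absorbing error state. The proposition $p$ holds exactly after the closing rounds that complete a checkpoint. An agent observes only the kind of the next round (or error), its newly issued token and, in the case of agent 1, the bit shown.

The model is finite. It remembers a bounded number of field elements, a head letter, a transition, and the states of some finite automata.

We may sample all random values in advance, indexed by pass and position. Let $\tau_{j,i}$ be agent 1's token for position $i$ of pass $j$. By (1) it does not depend on the stored letter, so it is defined for all $j,i$, whatever happens in the play. We record two facts.

**(F1)** The tokens $\tau_{j,i}$ are independent and uniform, and jointly independent of all keys and referee coins. Indeed, for a fixed key, the map $(u_i,r_i,r'_{i-1})\mapsto\tau_{j,i}$ is a bijection, and different tokens use disjoint triples.

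**(F2)** Each token issued to agent 2 is uniform, conditionally on $\rho$, all keys and the entire preceding play. Indeed, these determine $s$, and the token is then a bijective image of the fresh triple $(u_i,r_i,r'_i)$.

### 4.3 Recovery from Cheating

A token returned at position $i$ of pass $m$ is *wrong* unless it equals the token issued to that agent at position $i$ of pass $m-1$. We order returned tokens by pass, then by position, then by agent. A pass that is completed without wrong tokens performs one correct step of $R$.

Consider the first wrong token of a pass $m$. All earlier marks in the pass were read correctly, so an issued counterpart exists. Let $\delta=(\delta_1,\delta_2,\delta_3)\ne0$ be the difference between the two. The last summand in (1) is the seed or comes from an earlier token, so it is correct. Hence the wrong token passes its check only if
$$\delta_3=\alpha_{m-1}\delta_1+\beta_{m-1}\delta_2.\tag{2}$$
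For fixed $\delta\neq0$ and a uniform key, (2) has probability at most $1/|\mathbb F|$.

A successful forgery can corrupt the whole tape, and can let agent 2 send information to agent 1. The next lemma shows that the agents cannot sustain this advantage.

**Lemma 4.4.** *Let $Z$ be the event that infinitely many passes are completed and infinitely many tokens are wrong. Under every deterministic strategy, $\Pr[Z]=0$.*

*Proof.* Fix any finite play $h$ that has positive probability and ends just before the opening of a pass $j$. We claim that
$$\Pr[Z\mid h]\le 4/|\mathbb F|\le 1/2.\tag{3}$$
The key of pass $j-1$ is fixed by $h$, so we assume nothing about the tokens returned in pass $j$. On $Z$, there is a first wrong token *after* pass $j$. Say that it occurs in pass $m$ and has difference $\delta$. It must satisfy (2).

We compare the play with *solo runs*. In a solo run, one agent continues from $h$ on a prescribed supply of tokens and shown bits. No checks are made, and copying ends when that agent's own end bit is 1. Until an error occurs, an agent's real history is its solo run on the real tokens and bits, because the model checks its end bits against the marks. Therefore, if the first wrong token after pass $j$ belongs to a given agent, that agent's solo run determines $(m,\delta)$. There are three cases.

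*The token belongs to agent 2.* List the tokens issued to agent 2 after $h$, and extend the list by fresh uniform tokens if an error occurs. By (F2), this list is independent of the keys of passes $j,j+1,\dots$. So is the pair $(m,\delta)$, if any, obtained from the solo run on the list. This case contributes at most $1/|\mathbb F|$.

*The token belongs to agent 1, and $m=j+1$.* Before returning it, agent 1 has been shown only one bit since $h$, at the closing of pass $j$. This bit may depend on the key of pass $j$. However, for each of its two possible values, the solo run through the copying rounds of pass $j+1$ is a function of the tokens $\tau_{j,i}$ and $\tau_{j+1,i}$. By (F1), it is independent of that key. By a union bound, this case contributes at most $2/|\mathbb F|$.

*The token belongs to agent 1, and $m>j+1$.* Condition further on the play through the completion of pass $j$. The word stored in that pass is some configuration $c$. Continue agent 1's solo run on the tokens $\tau_{l,i}$ with $l>j$. Take the shown bits from a correct execution of $R$ that starts in $c$ and uses the presampled coins and the agent's opening bits. This solo run agrees with the real play up to the first wrong token after pass $j$. By (F1), it is independent of the keys of all passes after $j$, and the key in (2) is one of these. This case contributes at most $1/|\mathbb F|$.

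This proves (3). Every play in $Z$ has infinitely many prefixes that end just before an opening. Along such a play, the conditional probability of $Z$ cannot converge to 1. By Lévy's law, $\Pr[Z]=0$. ∎

*Proof of Theorem 4.3.* (1) Each agent returns, in order, the tokens it received in the previous pass, with end bit 1 on the last one only. In opening rounds, agent 1 applies $\pi$ to the bits shown so far. All of this information is in the agents' histories. No check fails, and the stored words form the run of $R$ against $\pi$.

(2) Apply Lemma 4.4 to each value of $\rho$. Almost every winning play has finitely many wrong tokens. There are countably many finite plays. Hence there is a finite play $h$, ending with a pass $j$ that stores a checkpoint $c$, for which the following event $E$ has positive probability: the play extends $h$, satisfies $\mathrm{GF}\,p$, and has no wrong tokens after $h$.

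Let $\ell$ be the length of the stored word $c$. Define a policy $\pi$ that has agent 1's history along $h$ built in. To choose its $t$-th bit, it extends that history by $t-1$ passes with $\ell,\ell+1,\dots$ copying rounds. It fills them with the bits shown by $R$ and with uniform tokens taken from its own random string. It then calls agent 1's machine, using a separate part of its random string as $\rho$. The history has length $O(t^2)$, so $\pi$ is PPT.

Run $\pi$ against $R$ from $c$, using the game's string $\rho$, the tokens $\tau_{l,i}$ with $l>j$, and the coins of the passes after $j$. By (F1), these have the correct joint distribution. On $E$, this run coincides with the run stored in the play after $h$. Hence $\pi$ succeeds from $c$ with probability at least $\Pr[E]>0$. ∎

### 4.4 Security as Strategic Inability

We use the notion of falsifiability of Naor [13], in the form given by Gentry and Wichs [7], with uniform attackers. It covers, among others, one-wayness, the decisional Diffie–Hellman assumption, and chosen-plaintext security.

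**Definition 4.5 (Falsifiable assumption).** A *falsifiable assumption* consists of a PPT challenger $C$ and a rational threshold $\theta\in[0,1)$. On input $1^n$, the challenger exchanges bits with an attacker, on a schedule fixed by padding, and then accepts or rejects. The assumption *fails* if, for some $d$, some PPT attacker is accepted with probability at least $\theta+n^{-d}$ for infinitely many $n$. Otherwise it *holds*.

**Theorem 4.6 (Zero–one law).** *Given a falsifiable assumption, one can compute a finite iCGS with the following properties against the uniformly random environment.*

1. *If the assumption fails, a deterministic polynomial-time strategy of $\{1,2\}$ achieves $\mathrm{GF}\,p$ with probability 1.*
2. *If the assumption holds, every PPT strategy of $\{1,2\}$ achieves $\mathrm{GF}\,p$ with probability 0.*

*Proof.* We apply Theorem 4.3 to the following referee. It first reads the player's bits up to the first 0, and lets $k\ge1$ be the number of bits read. It then runs *stages* $n=2,3,\dots$.

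Stage $n$ consists of $m=n^{2k+1}$ consecutive *sessions*. In each session, the referee shows $n^k$ fresh coins and then runs $C(1^n)$ against the player, with fresh private coins. The stage is *won* if at least $(\theta+n^{-k})m$ sessions are accepted.

After the stage, the referee leaves only $1^k\#1^{n+1}$ on its tape. It starts the next stage from one of two control states that behave alike: $q^*$ if the stage was won, and $q^\circ$ otherwise. The checkpoints are the configurations in state $q^*$ at the start of a tape $1^k\#1^n$, with $k\ge1$ and $n\ge2$. They form a regular set.

We clock the referee so that the timing of a stage depends only on $k$ and $n$, and its length is polynomial in $n$ for fixed $k$. Outside the scheduled exchanges, it shows 0 and ignores the player.

(1) Take an attacker and an exponent $d$ that refute the assumption. Choose $k>d$ such that the attacker uses at most $n^k$ coins for all $n\ge2$. The policy announces $k$ and runs the attacker afresh in each session, on the coins shown. It is deterministic and polynomial-time.

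For infinitely many $n$, the sessions of stage $n$ are accepted independently with probability at least $\theta+2n^{-k}$. By Hoeffding's inequality, such a stage is lost with probability at most $\exp(-2mn^{-2k})=e^{-2n}$. By the Borel–Cantelli lemma, almost surely infinitely many stages are won.

(2) Let $\pi$ be a PPT policy started at a checkpoint $1^k\#1^{n_0}$. By Theorem 4.3(2), it suffices to show that almost surely it wins finitely many stages.

The *snapshot* of a session in stage $n$ consists of the bits shown before the session, and the polynomially long prefix of its random string that $\pi$ can read by the end of the stage. The *value* of a snapshot is the probability that a session played from it is accepted. Since the timing is fixed and the coins are fresh, this is also the probability of acceptance given the entire past and the random string of $\pi$.

Let $G_n$ be the event that some snapshot in stage $n$ has value at least $\theta+n^{-k}/2$. Acceptance indicators minus values form a martingale difference sequence bounded by 1. By Azuma's inequality,
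$$\Pr[\text{stage }n\text{ is won and }G_n\text{ fails}]\le\exp(-mn^{-2k}/8)=e^{-n/8}.\tag{4}$$

We claim that $\Pr[G_n]<n^{-2}$ for all large $n$. Consider the following PPT attacker on input $1^n$, for $n\geq n_0$.

- It simulates $\pi$ and the referee through stage $n$, independently $n^3$ times, and collects all snapshots from stage $n$.
- By polynomially many further simulations, it estimates their values. Except with probability $e^{-n}$, all estimates are within $n^{-k}/8$.
- It plays the real challenger from the snapshot with the best estimate, supplying the shown coins and the padding itself.

Suppose that $\Pr[G_n]\ge n^{-2}$. Except with probability $e^{-n}$, the collection contains a snapshot of value at least $\theta+n^{-k}/2$. If the estimates are accurate, the chosen snapshot then has value at least $\theta+n^{-k}/4$. So the attacker is accepted with probability at least $\theta+n^{-k}/4-2e^{-n}$. As the assumption holds, this happens for finitely many $n$ only, which proves the claim.

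By the claim and (4), the probabilities of winning the stages have a finite sum. The Borel–Cantelli lemma completes the proof. ∎

**Corollary 4.7.** *One can construct a finite Büchi game that every PPT strategy loses almost surely iff one-way functions exist against uniform attackers.*

*Proof.* There is an explicit length-preserving polynomial-time function $f$ that is one-way iff some one-way function exists (Levin [12]; see [8, Sections 2.2–2.4]). Apply Theorem 4.6 with $\theta=0$ to the challenger that sends $f(x)$ for a random $x\in\{0,1\}^n$ and accepts any preimage. ∎

The gap between 1 and 0 also occurs without any assumption.

**Corollary 4.8.** *There is a finite Büchi game that a computable strategy wins with probability 1 and every PPT strategy wins with probability 0.*

*Proof.* By diagonalization, take a decidable $L\subseteq\{1\}^+$ outside $\mathbf{EXPTIME}$, hence outside $\mathbf{BPP}$. The referee keeps a list of bits with one selected entry, initially the single bit $L(1)$. Its checkpoints are the configurations in a special state at the start of any such list, with the rest of the tape blank.

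When entry $i$ is selected, the referee simulates a decider for $L$ on $1^i$, which takes at least one step. After each simulated step, it requests a bit by showing 1, and appends the reply to the list. If the decider's result equals entry $i$, the referee selects the next entry and returns to a checkpoint. Otherwise it idles forever.

The computable policy that supplies $L(1^n)$ as entry $n$ always succeeds. Conversely, consider a successful run from any checkpoint. For all $n$ beyond the initial list, entry $n$ is supplied within polynomially many steps and equals $L(1^n)$. The referee uses no coins. So, if a PPT policy succeeded with positive probability, Lévy's law would give a finite prefix of its random string conditioned on which it succeeds with probability above $2/3$. A clocked simulation with that prefix would put $L$ in $\mathbf{BPP}$. Now apply Theorem 4.3. ∎

## 5 Model Checking in a Single Game

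Model checking polynomial-time ability is undecidable for two agents in a finite model [3, Section 5.3]. Theorem 3.5 gives the exact degrees. Winning again means enforcing the objective on all paths.

**Theorem 5.1.** *Given a finite iCGS and a coalition of two agents, the existence of a winning strategy is many-one complete for the following classes.*

| Objective | Polynomial-time strategies | Unrestricted strategies |
|---|---|---|
| Safety | $\Sigma^0_2$ | $\Pi^0_1$ |
| Büchi | $\Sigma^0_3$ | $\Sigma^1_1$ |
| Co-Büchi, or arbitrary LTL | $\Pi^1_1$ | $\Sigma^1_2$ |

*Proof.* The upper bounds follow from Proposition 3.6. For polynomial time, quantify over clocked machines that play a default action when their output is illegal. For unrestricted strategies, quantify over languages. In the safety case, compactness reduces this to survival for every finite horizon, which is $\Pi^0_1$.

For the lower bounds, by Theorem 3.5 and Corollary 3.7, it suffices to ask whether a given class $\mathcal K$ meets $\mathbf P$, or is nonempty.

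- *$\Pi^0_1$ and $\Pi^1_1$.* Given a sentence of that form, let $\mathcal K$ consist of all languages if it is true, and be empty otherwise. The sentence itself defines $\mathcal K$.
- *$\Sigma^1_1$ and $\Sigma^1_2$.* Use $\mathcal K=\{L:\psi(e,L)\}$, with $\psi$ from the normal forms in Section 2.
- *$\Sigma^0_3$.* Given $\exists m\ge1\,\psi(m)$ with $\psi$ in $\Pi^0_2$, let $\mathcal K$ consist of the singletons $\{1^m\}$ such that $\psi(m)$. This class is $\Pi^0_2$: it requires that $L$ is a unary singleton and that $1^m\in L$ implies $\psi(m)$ for all $m$. All its members are in $\mathbf P$.
- *$\Sigma^0_2$.* We reduce from finiteness of a computably enumerable set $W$, listed without repetition, with at most one element per stage $s\ge1$. Let $P_1,P_2,\dots$ enumerate $\mathbf P$ by clocked machines. Put $1^s\in L$ iff, for some $i$, the $i$-th element of $W$ appears at stage $s$ and $1^s\notin P_i$. Then $L$ is decidable, uniformly in $W$. If $W$ is finite, so is $L$. Otherwise $L$ differs from every $P_i$. Take $\mathcal K=\{L\}$. ∎

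**Remark 5.2.** Janin [10] reports $\Pi^0_1$-completeness for safety and $\Sigma^1_1$-completeness for $\omega$-regular conditions in his model of distributed games. We claim no novelty for the first two entries of the last column. The third entry shows that, for iCGS, the $\Sigma^1_1$ upper bound does not extend to co-Büchi objectives.

## 6 Conclusions

For two agents, computational strategic ability in finite models is as expressive as its definition permits. Sets of winning strategies represent exactly the $\Pi^1_1$ classes, with linear overhead, and so inherit the deterministic time hierarchy. Against a random environment, finite Büchi games express every falsifiable assumption about uniform attackers, with winning probability 1 or 0.

Two questions remain. Our recovery argument needs the Büchi condition to exclude a pass that never ends, and we do not know whether Corollary 4.8 holds for safety objectives. We also leave open the problem, posed in [3], of finding natural decidable fragments in which the hierarchy of abilities does not collapse.

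## References

1. D. Berwanger, A. B. Mathew, M. van den Bogaard. Hierarchical information and the synthesis of distributed strategies. arXiv:1506.03883.
2. M. Budinich, L. Fortnow. Repeated matching pennies with limited randomness. arXiv:1102.1096.
3. C. Dima, W. Jamroga. Computationally feasible strategies. *AAMAS*, 2023. arXiv:2310.17234.
4. C. Dima, F. L. Ţiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225.
5. M. Dimitrijevs, A. Yakaryılmaz. Probabilistic verification of all languages. arXiv:1807.04735.
6. U. Feige, A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *J. Comput. Syst. Sci.* 44, 1992.
7. C. Gentry, D. Wichs. Separating succinct non-interactive arguments from all falsifiable assumptions. *STOC*, 2011.
8. O. Goldreich. *Foundations of Cryptography: Basic Tools.* Cambridge University Press, 2001.
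9. J. Y. Halpern, R. Pass, L. Seeman. Computational extensive-form games. arXiv:1506.03030.
10. D. Janin. On the (high) undecidability of distributed synthesis problems. *SOFSEM*, 2007.
11. E. Jeandel, P. Vanier. Turing degrees of multidimensional SFTs. arXiv:1108.1012.
12. L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica* 7, 1987.
13. M. Naor. On cryptographic assumptions and challenges. *CRYPTO*, 2003.
14. G. L. Peterson, J. H. Reif. Multiple-person alternation. *FOCS*, 1979.
15. A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
16. H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
17. S. G. Simpson. Medvedev degrees of two-dimensional subshifts of finite type. *Ergodic Theory Dynam. Systems* 34, 2014.
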